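# Optimal Linear Boosting of a Pair of Classifiers by Merge Sort

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best linear combination of two classifiers is a line in the plane that misclassifies training points of least total weight and has maximum margin on the rest. Boyarshinov and Magdon-Ismail proved that it can be found in $O(mn\log n)$ time, where $n$ is the number of points and $m$ is the size of the smaller class. Their proof first minimizes the error and then calls convex hull algorithms for the margin. We give a short, self-contained proof in which weight and margin are a sum and a minimum, computed together by merge sort. It uses no convex hulls, no perturbations and no general position assumption. The line it finds is automatically the widest optimal one, and the same method yields all $n$ leave-one-out classifiers in the same time.

## 1 Introduction

Boosting builds one classifier out of several. Given two real-valued classification functions $g_1,g_2$, consider the combinations $\mathrm{sign}(v_0+v_1g_1+v_2g_2)$. If each training example $\mathbf z$ is replaced by the point $\mathbf x=(g_1(\mathbf z),g_2(\mathbf z))$, then choosing the coefficients amounts to choosing an oriented line. Boyarshinov and Magdon-Ismail [4] showed how to make this choice optimally and efficiently. Our purpose is to simplify the proof of their main theorem.

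**Optimal Separation in the Plane.** Let $\mathcal A,\mathcal B\subset\mathbb R^2$ be the finite sets of positive and negative points, and let $\mathcal X$ be their disjoint union. Write $m=|\mathcal A|$ and $n=|\mathcal X|$, and assume $1\le m\le|\mathcal B|$. Each point has a weight $W(\mathbf x)>0$, and $W(S)$ is the total weight of a set $S$. A line $\ell=(\mathbf v,v_0)$ with $\mathbf v\ne\mathbf 0$ correctly classifies the set

$$C(\ell)=\{\mathbf x\in\mathcal A:\mathbf v^T\mathbf x+v_0>0\}\cup\{\mathbf x\in\mathcal B:\mathbf v^T\mathbf x+v_0<0\}.$$

Its *error* is $W(\mathcal X)-W(C(\ell))$. If $S\subseteq C(\ell)$, we say that $\ell$ *separates* $S$ with *margin* $\mathrm{dist}(S,\ell)$. We put $mar(\ell)=\mathrm{dist}(C(\ell),\ell)$.

**Definition 1.1 ([4])** *A line $\ell$ is an* optimal fat separator *if its error is minimum and no line separates $C(\ell)$ with margin greater than $mar(\ell)$.*

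There is one degenerate case, which [4] leaves implicit. Every line of minimum error may give up a whole class, as when a light positive point lies inside a triangle of heavy negative points. The margin is then unbounded, and the right answer is a constant classifier.

**Our Contribution.** We give a new proof of the following theorem. Arithmetic operations and comparisons have unit cost.

**Theorem 1.2** *An optimal fat separator can be constructed in $O(mn\log n)$ time whenever one exists, and it can be chosen to have the largest margin among all optimal fat separators. If none exists, this is detected in the same time, and a constant classifier has minimum error.*

This is the main theorem of [4] (Theorem 1.4 there), together with its strengthening to the largest margin (Theorem 2.13 there).

The original proof has two stages. The first finds the points to discard, using perturbation lemmas and an angular sweep. The second passes the remaining points to algorithms for convex hulls and their separation. The strengthening further requires hull hierarchies to be maintained throughout the sweep.

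Our proof has one stage. Once a positive point and a direction are fixed, the weight is a sum over the data and the margin is a minimum over the data, so both can be computed by splitting the data and merging. Two short lemmas suffice, and neither relies on an outside result.

A small addition gives cross-validation.

**Theorem 1.3** *With a fixed rule for ties, the $n$ classifiers that our algorithm produces from the sets $\mathcal X\setminus\{\mathbf x\}$, and hence its leave-one-out error, can be computed in $O(mn\log n)$ total time.*

**Paper Outline.** After reviewing earlier work, we prove Theorem 1.2 in Section 2. Section 3, which the main proof does not need, proves Theorem 1.3. Section 4 has closing remarks.

**Related Work.** The closest work is [4], and we keep two of its ideas: trying each point of the smaller class as a central point, and counting points on a line through the central point as positive.

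Houle [9] studied separators with few errors and separators with wide clearance. For unit weights, the minimum number $k$ of errors can be found in $O(n^2)$ time [2], or in $O((n+k^2)\log n)$ expected time [5]. He and Little [8] treat points in general position in $\mathbb R^d$ in $O(n^{d+1})$ time. None of these bounds implies Theorem 1.2. For separable data, the margin is usually obtained from the closest points of two convex hulls or by LP-type methods; see [7].

The tools behind Lemma 2.3 are classical. Computing a lower envelope by merging goes back at least to Atallah [3]. The linear size of our envelope is a special case of the zone theorem [6], and $O(n\log n)$ algorithms for an entire zone appear in [1, 10]. The case we need takes only a few lines to prove. What we add is the observation that this envelope, carried along with the weight, replaces the whole second stage of [4].

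## 2 Optimal Fat Separators in the Plane

Call a line *proper* if $C(\ell)$ meets both classes. Its *score* is then the pair $\big(W(C(\ell)),\,mar(\ell)\big)$, and scores are compared lexicographically.

A proper line of maximum score exists. Indeed, there are finitely many separable sets that meet both classes. Each has a maximum margin separator, because the continuous function $\min\mathbf u^T(\mathbf a-\mathbf b)$, taken over its positive points $\mathbf a$ and negative points $\mathbf b$, attains a maximum over unit vectors $\mathbf u$. Among the heaviest of these sets, take the separator with the largest margin.

We first replace lines by objects that are easier to score.

**Definition 2.1** *For $\mathbf a\in\mathcal A$ and $\mathbf v\neq\mathbf 0$, let $h_{\mathbf x}=\mathbf v^T(\mathbf a-\mathbf x)$ and*

$$C(\mathbf a,\mathbf v)=\{\mathbf x\in\mathcal A:h_{\mathbf x}\le0\}\cup\{\mathbf x\in\mathcal B:h_{\mathbf x}>0\},$$

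$$F=W(C(\mathbf a,\mathbf v)),\qquad G=\min\{h_{\mathbf b}:\mathbf b\in\mathcal B,\ h_{\mathbf b}>0\},$$

*where $\min\emptyset=\infty$. The pair $(\mathbf a,\mathbf v)$ is* proper *if $G<\infty$. Its* score *is then $\big(F,\ G/(2\|\mathbf v\|)\big)$, and its* midline *is the line $(\mathbf v,\ G/2-\mathbf v^T\mathbf a)$.*

**Lemma 2.2** *There is a proper pair of maximum score, and the midline of any such pair is a proper line of maximum score.*

**Proof:** It suffices to show that each proper pair is matched or beaten by its midline, and that each proper line is matched or beaten by a proper pair.

Let $\ell$ be the midline of a proper pair $(\mathbf a,\mathbf v)$. Its classification function $G/2-h_{\mathbf x}$ is at least $G/2$ on the positive points of $C(\mathbf a,\mathbf v)$ and at most $-G/2$ on the negative ones. Hence $C(\ell)\supseteq C(\mathbf a,\mathbf v)$, and $\ell$ is proper. If the inclusion is strict, $\ell$ wins on weight. Otherwise the weights agree and $mar(\ell)\ge G/(2\|\mathbf v\|)$.

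Conversely, let $\ell=(\mathbf v,v_0)$ be proper, and let $\mathbf a$ be a positive point of $C(\ell)$ closest to $\ell$. Then $h_{\mathbf x}\le0$ on the positive points of $C(\ell)$, and $h_{\mathbf x}\ge2\|\mathbf v\|\,mar(\ell)>0$ on the negative ones. Hence $C(\mathbf a,\mathbf v)\supseteq C(\ell)$, and the pair is proper. If the inclusion is strict, the pair wins on weight. Otherwise the weights agree and $G/(2\|\mathbf v\|)\ge mar(\ell)$. ■

Multiplying $\mathbf v$ by a positive number does not change the score. So, apart from $\mathbf v=\pm(1,0)$, we may take $\mathbf v=\sigma(t,1)$ with $\sigma=\pm1$ and $t\in\mathbb R$. Fix $\mathbf a$ and $\sigma$. Each $h_{\mathbf x}$ is now an affine function of $t$.

For $S\subseteq\mathcal X$, define $F_S(t)$ and $G_S(t)$ as above, using only the points of $S$. A *table* for $S$ is a sorted list of breakpoints that cuts $\mathbb R$ into *pieces*, namely the breakpoints themselves and the remaining open intervals. On each piece, $F_S$ must be constant and $G_S$ must be a single function $h_{\mathbf b}$ or $\infty$. The table records this constant and this function.

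**Lemma 2.3** *A table for $\mathcal X$ with $O(n)$ pieces can be computed in $O(n\log n)$ time.*

**Proof:** Call $t$ a *root* of $S$ if some nonconstant $h_{\mathbf x}$ with $\mathbf x\in S$ vanishes there. Near any other $t$ no sign changes, so $F_S$ is constant and $G_S$ is the minimum of a fixed family of affine functions. Call such a $t$ a *corner* if this minimum passes from one function to another there. Roots and corners are the only breakpoints a table needs.

*Merging.* For disjoint sets $S$ and $S'$,

$$F_{S\cup S'}=F_S+F_{S'},\qquad G_{S\cup S'}=\min(G_S,G_{S'}).$$

Their tables can therefore be combined in linear time. Merge the two lists, insert in each interval the crossing point (if any) of the two recorded functions, and apply these formulas on each piece. Then drop every breakpoint that is neither a root nor a corner.

*Size.* Suppose that all $h_{\mathbf x}$ with $\mathbf x\in S$ have nonnegative slope. If $G_S$ passes from $h$ to $g$ at a corner $t$, then $g(t)=h(t)>0$ and $0\le\mathrm{slope}(g)<\mathrm{slope}(h)$. Thus $0<g<h$ on $(t,\infty)$, and $h$ never attains $G_S$ again. So there are at most $|S|$ corners, as well as at most $|S|$ roots. Replacing $t$ by $-t$ gives the same bound when all slopes are negative.

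Now split $\mathcal X$ into the points of nonnegative slope and the points of negative slope. Build a table for each part by halving it, recursing and merging; a single point needs at most one breakpoint. By the size bound, the time for $k$ points satisfies $T(k)\le T(\lfloor k/2\rfloor)+T(\lceil k/2\rceil)+O(k)$, so $T(n)=O(n\log n)$. One more linear-time merge joins the two parts. ■

**Proof (Theorem 1.2):** Build the table for each $\mathbf a\in\mathcal A$ and each sign $\sigma$. Suppose that a pair of maximum score lies in an open piece, on which $G=h_{\mathbf b}$. There $F$ is constant and

$$G/\|\mathbf v\|=\|\mathbf a-\mathbf b\|\cos\angle(\mathbf v,\mathbf a-\mathbf b).$$

As $\mathbf v$ turns, this quantity has a local maximum only where $\mathbf v$ points along $\mathbf a-\mathbf b$. Hence each piece with $G<\infty$ has at most one *candidate*: this direction if the piece is open and contains it, or the piece itself if it is a breakpoint.

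Score each candidate in constant time, comparing margins by their squares, and score $\mathbf v=\pm(1,0)$ directly in $O(n)$ time for each $\mathbf a$. In $O(mn\log n)$ total time we find a proper pair of maximum score, and its midline $\ell^*$ is a proper line of maximum score by Lemma 2.2. (There is no proper line only if $\mathcal A$ and $\mathcal B$ are the same single point, which falls under case (ii) below.)

Let $M=\max(W(\mathcal A),W(\mathcal B))$. An improper line has $W(C(\ell))\le M$, and a suitably oriented line beyond all the data attains $M$.

(i) If $W(C(\ell^*))\ge M$, then $\ell^*$ has minimum error. Any line that separates $C(\ell^*)$ is proper and scores no more than $\ell^*$. It therefore classifies exactly $C(\ell^*)$ correctly, with no larger margin. So $\ell^*$ is an optimal fat separator.

(ii) Otherwise every line of minimum error is improper, and always predicting the heavier class has minimum error.

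Finally, an improper line is never an optimal fat separator, since it can be translated away from $C(\ell)$. So in case (i) no optimal fat separator has a larger margin than $\ell^*$, and in case (ii) none exists. ■

## 3 The Leave-One-Out Error

The leave-one-out error is $\frac1n\sum W(\mathbf x)$, summed over the points $\mathbf x$ that are misclassified by the classifier trained on $\mathcal X\setminus\{\mathbf x\}$. It depends on how ties are resolved. Among pairs of maximum score we take the first, ordering by $\mathbf a$, then $\sigma$, then $t$, with $(1,0)$ and $(-1,0)$ last for each $\mathbf a$. If there is no proper pair, we predict the heavier class. Between classes of equal weight we choose the positive one.

This convention differs from that of [4], which averages over the tied solutions met by its own enumeration. We do not compute that average. The two quantities agree when, for each $\mathcal X\setminus\{\mathbf x\}$, the heaviest separable subset is unique and meets both classes. The argument in [4] uses central points from both classes and takes $O(n^2\log n)$ time, whereas ours uses only $\mathcal A$.

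An *extended table* has all roots among its breakpoints. On each piece it records $F$ and the points $\mathbf b_1,\mathbf b_2\in\mathcal B$ with the smallest and second smallest positive values of $h_{\mathbf b}$. A missing point has value $\infty$.

**Lemma 3.1** *For fixed $\mathbf a$ and $\sigma$, an extended table with $O(n)$ pieces can be computed in $O(n\log n)$ time.*

**Proof:** Follow the proof of Lemma 2.3, now calling a non-root a corner if the ordered pair $(\mathbf b_1,\mathbf b_2)$ differs on its two sides. A merge compares at most four functions on each interval, so it still takes linear time.

For the size bound, suppose that all slopes are nonnegative. At a corner, consider the first of the two positions whose function changes, say from $h$ to $g$. Then $g$ has just crossed below $h$, and as before $0<g<h$ from then on. Charge the corner to $h$. Each charge puts a new positive function permanently below $h$, so after two charges $h$ is never again among the lowest two. A set $S$ therefore has at most $2|S|$ corners. ■

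**Proof (Theorem 1.3):** Fix $\mathbf a$ and $\sigma$, and build the extended table. Label each piece with the score of its candidate, or with $-\infty$ if it has none. A balanced tree of maxima over the pieces then gives the first best candidate in any run of consecutive pieces in $O(\log n)$ time.

Deleting a point $\mathbf x\ne\mathbf a$ has two effects.

(i) It lowers $F$ by $W(\mathbf x)$ on the pieces where $\mathbf x\in C(\mathbf a,\mathbf v)$. Since $h_{\mathbf x}$ is affine, these form a prefix or a suffix of the table.

(ii) It replaces $G$ by $h_{\mathbf b_2}$ on the pieces where $\mathbf b_1=\mathbf x$. Let $k_{\mathbf x}$ be the number of these pieces. One pass over the table lists them for all $\mathbf x$.

Recompute the candidates of these $k_{\mathbf x}$ pieces directly. The other pieces form at most $k_{\mathbf x}+2$ runs, within each of which the candidates are unchanged and all scores shift by the same amount. One query per run finds the best of them. Since $\sum_{\mathbf x}k_{\mathbf x}=O(n)$, treating every $\mathbf x$ takes $O(n\log n)$ time.

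For $\mathbf v=\pm(1,0)$, compute $F,\mathbf b_1,\mathbf b_2$ directly, after which each deletion takes constant time. Repeat for all $\mathbf a$ and $\sigma$, keeping for each $\mathbf x$ the first best pair with $\mathbf a\ne\mathbf x$. Compare its weight with that of the heavier class of $\mathcal X\setminus\{\mathbf x\}$, as in Section 2, and evaluate the resulting classifier at $\mathbf x$. ■

## 4 Discussion

Asking for the margin from the start shortens the proof. The midline lies strictly between the two correctly classified sets, so no line has to be shifted or rotated by a small amount. Every comparison of lines with pairs reduces to an inclusion of sets. Collinear points need no separate treatment, because each breakpoint is a piece of its own.

The same line also solves the variant in [4] where misclassified points are relabeled instead of deleted. For a pair of maximum score, the strip $0<h_{\mathbf x}<G$ contains no negative point, by the definition of $G$. It contains no positive point $\mathbf x$ either, since $(\mathbf x,\mathbf v)$ would then be a heavier proper pair. Relabeling therefore leaves the margin unchanged.

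We have not improved the running time of the main theorem, and we have not treated the three-dimensional extension announced in [4]. It would be interesting to know whether three classifiers admit an equally elementary argument.
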